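\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{A Short Proof that Inner Invariance Pressure Equals Feedback Pressure
on Strongly Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }For a compact strongly invariant set $Q$ of a discrete-time
control system, Colonius, Santana and Cossich showed that spanning sets of
controls define the same pressure as invariant open covers whose controls lead
into the interior of $Q$. A short self-contained proof is given, including the
existence of the limits. Both pressures turn out to be the infimum of one
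function over one family of finite sets of control words.

\medskip
\textbf{Key words: }invariance pressure, feedback pressure, spanning sets,
invariant open covers

\section{Introduction\label{Section1}}

This note gives a short proof of the main theorem of Colonius, Santana and
Cossich \cite[Theorem 11]{CSC}: for a compact strongly invariant set $Q$ of a
discrete-time control system and a weight $f$ on the control values,
\[
P_{int}(f,Q)=P_{fb}(f,Q).
\]
The two sides measure the cost of holding the state in $\mathrm{int}Q$ by
open-loop controls and by feedbacks. They are weighted forms of entropies going
back to Colonius and Kawan \cite{CK} and to Nair, Evans, Mareels and Moran
\cite{NEMM}; the theory is presented in Kawan \cite{Kawan}. For $f=0$ the
equality is due to Colonius, Kawan and Nair \cite{CKN}. Tomar, Rungger and
Zamani \cite{TRZ} prove a related equality for another feedback entropy, and
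Yang, Chen, Yang and Zhou \cite{YCYZ} study pressure on invariant partitions.

The proof in \cite{CSC}, which is the only one we know in the weighted case,
first establishes subadditivity twice, for spanning sets and for iterated covers
(Proposition 6 and Lemma 10 there). It then proves two inequalities between the
pressures, one of which needs an estimate of weighted sums over all iterates of
a cover.

Here the comparison of the pressures is replaced by an identity of sets in which
$f$ does not appear: \emph{a finite set of control words is strongly spanning if
and only if it contains a generating set of some invariant open cover.} A single
lemma gives both limits and turns them into infima over sets of words. The
theorem then says that an infimum over a union is the infimum of the infima, and
no estimate over iterated covers remains to be made. Concatenation of controls
and the two passages between spanning sets and covers are taken from
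\cite{CKN,CSC}, and the lemma is Fekete's classical argument \cite{Fekete}. The
contribution of this note is the reduction to the identity above.

One point in the statement needs care. Definition 8 in the arXiv version of
\cite{CSC} asks the controls of an invariant open cover only to keep the state
in $Q$, whereas the proof there uses that they keep it in $\mathrm{int}Q$. We
adopt the second condition. With the first one the equality is false, see
Example \ref{Example_boundary}.

Section \ref{Section2} contains the definitions and the complete proof. Section
\ref{Section3} discusses variants of the definitions.

\section{The two pressures for discrete-time systems\label{Section2}}

This section fixes the notation, recalls the two pressures and proves that they
agree. Consider
\begin{equation}
x_{k+1}=F(x_{k},u_{k}),\quad u_{k}\in U, \label{system}
\end{equation}
on a metric space $X$, where each map $F(\cdot,u)$ is continuous. Let
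$Q\subset X$ be nonempty, compact and \emph{strongly invariant}: every point of
$Q$ is mapped into $\mathrm{int}Q$ by some $F(\cdot,u)$. The weight
$f:U\rightarrow\mathbb{R}$ may be any function; the continuity assumed in
\cite{CSC} is not needed. We put $\log0=-\infty$.

Only finitely many entries of a control matter at a time, so we write controls
as words $w=u_{0}\cdots u_{n-1}\in U^{n}$. The solution starting in $x$ is
$\varphi(k,x,w)$, $0\leq k\leq n$, and $(S_{n}f)(w):=f(u_{0})+\cdots+f(u_{n-1})$.
For nonempty $W\subset U^{n}$, $n\geq1$, set
\[
Z(W):=\sum_{w\in W}e^{(S_{n}f)(w)},\qquad\rho(W):=\frac{1}{n}\log Z(W).
\]
If $W$ is finite, we call it a \emph{code} of length $n$. The concatenation
$VW:=\{vw;\ v\in V,\ w\in W\}$ of two codes satisfies $Z(VW)=Z(V)Z(W)$.

\begin{lemma}
\label{Lemma_limit}Let $\mathcal{F}$ be a family of codes which is closed under
concatenation. Suppose that all their lengths are multiples of $\tau$ and that
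some $E\in\mathcal{F}$ has length $\tau$. Then
\[
\lim_{n\rightarrow\infty}\,\inf\{\rho(W);\ W\in\mathcal{F}\text{ of length }
n\tau\}=\inf_{\mathcal{F}}\rho.
\]
\end{lemma}

\begin{proof}
No term of the sequence is below $\inf_{\mathcal{F}}\rho$. Given
$V\in\mathcal{F}$ of length $k\tau$, write $n=jk+r$ with $0\leq r<k$. Then
$V^{j}E^{r}\in\mathcal{F}$ has length $n\tau$, and
\[
\rho(V^{j}E^{r})=\frac{jk}{n}\rho(V)+\frac{r}{n}\rho(E)\rightarrow\rho
(V)\quad\text{as }n\rightarrow\infty.
\]
So the limit superior is at most $\rho(V)$, for every $V\in\mathcal{F}$.
\end{proof}

\subsection{Inner invariance pressure}

To a word $w\in U^{n}$ attach the set
\[
Q_{w}:=\{x\in Q;\ \varphi(k,x,w)\in\mathrm{int}Q\text{ for }k=1,\ldots,n\}.
\]

\begin{definition}
\label{Definition_inner}A set $W\subset U^{n}$ is strongly $(n,Q)$-spanning if
the sets $Q_{w}$, $w\in W$, cover $Q$. With $a_{n}(f,Q)$ the infimum of $Z(W)$
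over these $W$, the \textbf{inner invariance pressure} is
\[
P_{int}(f,Q):=\lim_{n\rightarrow\infty}\frac{1}{n}\log a_{n}(f,Q).
\]
\end{definition}

Let $\Sigma$ be the family of all strongly spanning codes, of any length. The
sets $Q_{w}$ are open in the compact set $Q$, so every strongly spanning set
contains a finite one. Hence
\begin{equation}
\frac{1}{n}\log a_{n}(f,Q)=\inf\{\rho(W);\ W\in\Sigma\text{ of length }n\}.
\label{a_n}
\end{equation}
Strong invariance says that $U$ is strongly $(1,Q)$-spanning, so $\Sigma$ has a
member of length $1$.

\subsection{Topological feedback pressure}

An \emph{invariant open cover} $\mathcal{C}=(\mathcal{A},\tau,G)$ consists of a
finite cover $\mathcal{A}$ of $Q$ by relatively open subsets, an integer
$\tau\geq1$ and a map $G:\mathcal{A}\rightarrow U^{\tau}$ with
$A\subset Q_{G(A)}$ for all $A\in\mathcal{A}$. For a word
$\alpha=A_{0}\cdots A_{n-1}\in\mathcal{A}^{n}$ let
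\begin{align*}
\omega(\alpha)  &  :=G(A_{0})\cdots G(A_{n-1})\in U^{n\tau},\\
B(\alpha)  &  :=\{x\in Q;\ \varphi(i\tau,x,\omega(\alpha))\in A_{i}\text{ for
}i=0,\ldots,n-1\}.
\end{align*}
For $x\in B(\alpha)$ each block $G(A_{i})$ is applied to a state in $A_{i}$, and
therefore
\begin{equation}
B(\alpha)\subset Q_{\omega(\alpha)}. \label{inclusion}
\end{equation}
Call $\Gamma\subset\mathcal{A}^{n}$ \emph{covering} if the sets $B(\alpha)$,
$\alpha\in\Gamma$, cover $Q$.

\begin{definition}
\label{Definition_feedback}The generating sets of length $n\tau$ for
$\mathcal{C}$ are the codes $\omega(\Gamma)$, where
$\Gamma\subset\mathcal{A}^{n}$ is covering and has no covering proper subset.
With $q_{n}(f,Q,\mathcal{C})$ the least value of $Z$ on these codes, the
\textbf{feedback pressure} is
\[
P_{fb}(f,Q):=\inf_{\mathcal{C}}\,\lim_{n\rightarrow\infty}\frac{1}{n\tau}\log
q_{n}(f,Q,\mathcal{C}),
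\]
where $\mathcal{C}$ ranges over the invariant open covers.
\end{definition}

Let $\Sigma_{\mathcal{C}}$ be the family of all codes which \emph{contain}
$\omega(\Gamma)$ for some covering $\Gamma$. Every covering set has a minimal
covering subset and $Z$ is monotone under inclusion, so
\begin{equation}
\frac{1}{n\tau}\log q_{n}(f,Q,\mathcal{C})=\inf\{\rho(W);\ W\in\Sigma
_{\mathcal{C}}\text{ of length }n\tau\}. \label{q_n}
\end{equation}
Since $B(A)=A$, the set $\mathcal{A}$ of one-letter words is covering. Thus
$\Sigma_{\mathcal{C}}$ has the member $\omega(\mathcal{A})=G(\mathcal{A})$ of
length $\tau$.

\begin{theorem}
\label{Theorem_main}Let $Q$ be a nonempty compact strongly invariant set for
system (\ref{system}) and let $f:U\rightarrow\mathbb{R}$. Then the limits in
Definitions \ref{Definition_inner} and \ref{Definition_feedback} exist in
$[-\infty,\infty)$, and
\[
P_{int}(f,Q)=P_{fb}(f,Q).
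\]
\end{theorem}

\begin{proof}
\underline{Step 1:} \emph{The families $\Sigma$ and $\Sigma_{\mathcal{C}}$ are
closed under concatenation.} Let $V,W\in\Sigma$. Each $x\in Q$ lies in some
$Q_{v}$ with $v\in V$. The word $v$ steers $x$ into $Q$, hence into some $Q_{w}$
with $w\in W$, and then $x\in Q_{vw}$. So $VW\in\Sigma$.

Likewise, let $V\supset\omega(\Gamma)$ and $W\supset\omega(\Delta)$ with
$\Gamma,\Delta$ covering. Each $x\in Q$ lies in some $B(\alpha)$ with
$\alpha\in\Gamma$. By (\ref{inclusion}), $\omega(\alpha)$ steers $x$ into $Q$,
hence into some $B(\beta)$ with $\beta\in\Delta$, and then
$x\in B(\alpha\beta)$. So $\Gamma\Delta$ is covering, and
$VW\supset\omega(\Gamma\Delta)$.

\underline{Step 2:} \emph{One has
$\Sigma=\bigcup_{\mathcal{C}}\Sigma_{\mathcal{C}}$.} By (\ref{inclusion}), each
$\Sigma_{\mathcal{C}}$ is contained in $\Sigma$. Conversely, given $W\in\Sigma$
of length $\tau$, put $\mathcal{A}:=\{Q_{w};\ w\in W\}$ and choose for each
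$A\in\mathcal{A}$ a word $G(A)\in W$ with $A=Q_{G(A)}$. This is an invariant
open cover $\mathcal{C}$ with $W\supset G(\mathcal{A})$, so
$W\in\Sigma_{\mathcal{C}}$.

By Step 1, Lemma \ref{Lemma_limit} applies to (\ref{a_n}) and to (\ref{q_n}).
Thus the limits exist, and Step 2 gives
\[
P_{int}(f,Q)=\inf_{\Sigma}\rho=\inf_{\mathcal{C}}\,\inf_{\Sigma_{\mathcal{C}}
}\rho=P_{fb}(f,Q).
\]
\end{proof}

\section{Variants of the definitions\label{Section3}}

Nothing in this section is needed for the proof. We first show that
$\mathrm{int}Q$ cannot be replaced by $Q$ in the definition of invariant open
covers.

\begin{example}
\label{Example_boundary}Let $X=\mathbb{R}$, $U=\{0,1\}$, $F(x,u)=u$ and
$f(u)=-u$. The set $Q=[-1,1]$ is strongly invariant. Here $Q_{w}=Q$ for
$w=0\cdots0$ and $Q_{w}=\varnothing$ for all other words, so $a_{n}(f,Q)=1$ and
$P_{int}(f,Q)=0$. The triple given by $\mathcal{A}=\{Q\}$, $\tau=1$ and $G(Q)=1$
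keeps the state in $Q$, on its boundary, and has $q_{n}=e^{-n}$. Admitting it as
an invariant open cover would give $P_{fb}(f,Q)\leq-1$.
\end{example}

The remaining conventions have no influence on Theorem \ref{Theorem_main}.

\begin{remark}
(i) In \cite{CSC} the controls and the $\alpha$ are infinite sequences.
Truncating them does not increase the weighted sums, and attaching a common tail
to all words leaves these sums unchanged. So $a_{n}$ and $q_{n}$ are the same
numbers as there.

(ii) If the members of $\mathcal{A}$ are required to be open in $X$, let $x$
range over $X$ in the definitions of $Q_{w}$ and $B(\alpha)$. The proof stays
the same.

(iii) Different $\alpha\in\Gamma$ may produce the same control, and one may
prefer to count it once for each of them in $q_{n}$. Then read codes, their
concatenations and their inclusions with multiplicities. Again the proof stays
the same, because the map $G$ in Step 2 is injective.
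\end{remark}

Finally, the form of $Z$ hardly enters the argument.

\begin{remark}
Define $a_{n}$ and $q_{n}$ by minimizing, over strongly spanning codes and over
generating sets, any function $Z$ from codes to $(0,\infty)$ which is monotone
under inclusion and satisfies $Z(VW)\leq Z(V)Z(W)$. Theorem \ref{Theorem_main}
still holds: the only change is that the equality sign in the proof of Lemma
\ref{Lemma_limit} becomes $\leq$. This covers $Z(W)=\sum_{w\in W}e^{g(w)}$ for
every real function $g$ on words with $g(vw)\leq g(v)+g(w)$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{CK}F. Colonius and C. Kawan, Invariance entropy for control systems,
SIAM J. Control Optim. 48 (2009), 1701--1721.

\bibitem{CKN}F. Colonius, C. Kawan and G. Nair, A note on topological feedback
entropy and invariance entropy, Systems Control Lett. 62 (2013), 377--381.

\bibitem{CSC}F. Colonius, A. J. Santana and J. A. N. Cossich, Invariance
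pressure for control systems, J. Dynam. Differential Equations 31 (2019), 1--23.
All references to its text are to the version arXiv:1706.03025.

\bibitem{Fekete}M. Fekete, \"{U}ber die Verteilung der Wurzeln bei gewissen
algebraischen Gleichungen mit ganzzahligen Koeffizienten, Math. Z. 17 (1923),
228--249.

\bibitem{Kawan}C. Kawan, Invariance Entropy for Deterministic Control Systems.
An Introduction, Lecture Notes in Mathematics 2089, Springer, 2013.

\bibitem{NEMM}G. Nair, R. J. Evans, I. Mareels and W. Moran, Topological
feedback entropy and nonlinear stabilization, IEEE Trans. Automat. Control 49
(2004), 1585--1597.

\bibitem{TRZ}M. S. Tomar, M. Rungger and M. Zamani, Invariance feedback entropy
of uncertain control systems, arXiv:1706.05242.

\bibitem{YCYZ}R. Yang, E. Chen, J. Yang and X. Zhou, Bowen's equations for
invariance pressure of control systems, arXiv:2309.01628.

\end{thebibliography}

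\end{document}
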